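\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\mm}{\mathbb{M}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\He}{\mathrm{He}}

\title[The cost of reduction to dimension $k$]{Lower bounds for hidden Markov models: the cost of reduction to dimension $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

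\begin{abstract}
The maximum entropy estimator (MEE) of Hu, Wang and Wu fits a hidden Markov model (HMM) to the empirical distribution of consecutive pairs of signals. We measure what is lost by this reduction, and by the reduction to blocks of any length $k\ge2$. Consider $m$ hidden states whose signal laws lie at distances of order $\varepsilon$ in a smooth nondegenerate one-parameter family on a finite set. Locally around a generic parameter and for small $\varepsilon$, the minimax quadratic risk among all functions of the $k$-dimensional empirical distribution has order $\min\{1,1/(n\varepsilon^{2d(m,k)})\}$, and the MEE attains it. For the whole sequence the order is $\min\{1,1/(n\varepsilon^{6})\}$. We prove that $d(m,2)=2m-2$ and $d(m,3)=m$ for $m\ge3$, find the asymptotics in $m$ for every fixed $k$, and show that $d(m,k)=3$ if and only if $k\ge 2m-3$. For $m$ a power of $2$, we also construct a Gaussian HMM with a fixed Doeblin constant in which the asymptotic variance of each estimated transition probability is $O(m^{25})$ for maximum likelihood, but at least of order $m^{2m-1}$ for the MEE based on pairs.
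\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $(X_t)_{t\ge0}$ be a stationary Markov chain on $\mm=\{0,\dots,m-1\}$, $m\ge2$, with transition matrix $P=(p_{ij})$. Given this chain, let the signals $Y_t\in S$ be independent, with law $q_{\beta_i}$ when $X_t=i$. In this hidden Markov model (HMM) one wants to estimate $P$ and $(\beta_i)$ from $Y_{[0,n]}=(Y_0,\dots,Y_n)$. The asymptotic theory of the maximum likelihood estimator (MLE) is due to Baum and Petrie \cite{BP}(1966), Leroux \cite{Ler}(1992) and Bickel, Ritov and Ryd\'en \cite{BRR}(1998).

Cheaper estimators look only at short blocks of signals, as in Ryd\'en \cite{Ryd}(1994), Hsu, Kakade and Zhang \cite{HKZ}(2012) and Kontorovich, Nadler and Weiss \cite{KNW}(2013). Put
$$
L_n^{Y,k}=\frac1n\sum_{t=0}^{n-1}\delta_{(Y_t,\dots,Y_{t+k-1})},
$$
and let $Q_\theta^{Y,k}$ be the law of one block under the parameter $\theta$. Hu, Wang and Wu \cite{HWW}(2023) showed that $Q^{Y,2}_\theta$ determines $\theta$ when mixtures of the $q_\beta$ are identifiable. Their maximum entropy estimator (MEE) maximizes $\int\log Q_\theta^{Y,2}\,dL_n^{Y,2}$. They proved that it is asymptotically normal, with covariance
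\begin{equation}\label{HWWbound}
\Sigma^{ME}\le\Big(1+\frac{2n_0}{1-\sqrt{1-\kappa}}\Big)I_2(\theta)^{-1}.
\end{equation}
Here $I_2$ is the Fisher information of one pair, and $n_0,\kappa$ are the constants in Doeblin's condition $P^{n_0}(i,\cdot)\ge\kappa\nu_0$. They call $L_n^{Y,2}$ asymptotically sufficient, in the sense that it determines $\theta$ in the limit, and they recommend the MEE when $n$ or $m$ is large.

\subsection{Motivation}
Can this be strengthened to say that pairs keep a fixed fraction of the information in the sequence? In particular, does (\ref{HWWbound}) remain true, with a moderate constant, when $I_2$ is replaced by the Fisher information rate $I$? If not, which block length is enough?

For observed Markov chains, Hjort and Varin \cite{HV}(2008) found that pairs lose little, while Davis and Yau \cite{DY}(2011) found a substantial loss for moving averages. For HMMs with two states whose signal laws are at distance $\varepsilon$, Abraham, Gassiat and Naulet \cite{AGN}(2023) showed that the required sample size is of order $\varepsilon^{-6}$ and that triples attain it. For $m$ Gaussian states in one cluster, Pham, Le, Rinaldo and Ho \cite{PLRH}(2026) bound the error on hidden probabilities by $\varepsilon^{-(2m-1)}$ times a Hellinger distance. Their exponent is sharp in the worst case over models and does not depend on the block length. For exact identification of a generic HMM, blocks of length $O(\log m)$ suffice, by Huang, Ge, Kakade and Dahleh \cite{HGKD}(2016). These results do not determine what is lost by keeping only $L_n^{Y,k}$ when $m\ge3$.

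\subsection{Objective}
We give two answers. The first (Theorems \ref{thm-d} and \ref{thm-minimax}) concerns weak signals $\beta_i=\varepsilon b_i$ from a smooth nondegenerate family on a finite set $S$, and holds in a small ball around a generic $(P,b)$. For $m\ge3$, the sample size which is necessary and sufficient for a fixed small error has the following order as $\varepsilon\to0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
data & sample size\\
\hline
$L_n^{Y,2}$ & $\varepsilon^{-(4m-4)}$\\
$L_n^{Y,3}$ & $\varepsilon^{-2m}$\\
$L_n^{Y,2h}$ & $\varepsilon^{-2d}$, where $d\sim2(h!\,m)^{1/h}$ as $m\to\infty$\\
$L_n^{Y,2h+1}$ & $\varepsilon^{-2d}$, where $d\sim(h!\,m)^{1/h}$ as $m\to\infty$\\
$Y_{[0,n]}$ & $\varepsilon^{-6}$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for every function of the indicated data. Moreover $L_n^{Y,k}$ attains the order $\varepsilon^{-6}$ {\it if and only if $k\ge2m-3$}.

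The second answer (Theorem \ref{thm-shuffle}) has no small parameter. For $m$ a power of $2$, we exhibit a rapidly mixing Gaussian HMM in which the asymptotic variance of the estimated transition probabilities is polynomial in $m$ for the MLE and superexponential in $m$ for the MEE.

Several ideas come from earlier work. For independent samples it is known that weak-signal rates are governed by the first order of moments that identifies the parameter. See \cite{HK,WY} for mixtures, \cite{PWBRS} for multi-reference alignment, and Balanov, Bendory and Edidin \cite{BBE}(2026) for a general theory, in which our $d(m,k)$ is the local identifiability order of one block. Our task is to compute this order and to prove the lower bounds for a single dependent sequence. We use Hankel factorizations \cite{CP,HKZ,HGKD} and Nagaev's method for local limit theorems \cite{Nag}. That sparse transitions can make up for uninformative signals was shown in \cite{SKLV}. Exponential lower bounds valid for all estimators are known too, see \cite{ZAZJ}; in our example the difficulty is created by the reduction.

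\subsection{Organization}
Section 2 sets up the weak signal model and defines $d(m,k)$, which is computed in Section 3. Section 4 gives the minimax rates and Section 5 the Gaussian example. Section 6 returns to the questions above. Two technical lemmas are proved in the Appendix.

\section{Assumptions and the moment order}

\subsection{Notations}
Let $\Theta^0\subset\rr^{m^2}$ be the open set of all $\theta=((p_{ij})_{i\ne j},b)$ such that the stochastic matrix $P$ has positive entries and $b_0<\dots<b_{m-1}$. We write $\mu$ for the invariant law of $P$ (a row vector), $\one$ for the column of ones, and
$$
D=\mathrm{diag}(b_0,\dots,b_{m-1}),\qquad r=m-1 .
$$
The hidden chain always starts from $\mu$, and $k\ge2$. A property holds {\it generically} if it holds outside the zero set of a nonzero polynomial. A dot denotes a directional derivative, $|\cdot|$ the Euclidean norm or the cardinality, and $H(\cdot|\cdot)$ the relative entropy.

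\subsection{Assumptions}
In Sections 2--4 the signal parameters are $\beta_i=\varepsilon b_i$, where $\varepsilon>0$ is known, and we assume the following.

\medskip\noindent
{\bf (A1)} {\it $S$ is finite, and $\beta\mapsto q_\beta(y)$ is positive and $C^\infty$ near $0\in\rr$ for each $y\in S$.}

\medskip\noindent
{\bf (A2)} {\it The vectors $q^{(j)}=\partial^j_\beta q_\beta|_{\beta=0}\in\rr^S$, $0\le j\le 2m-1$, are linearly independent.}

\medskip
Taking divided differences in (A2) shows that any $2m$ of the laws $q_\beta$, with distinct $\beta$ near $0$, are linearly independent. So mixtures are identifiable, as required in \cite{HWW}. For a compact $\Theta\subset\Theta^0$, the $k$-dimensional MEE is
$$
\hat\theta^{ME}_{n,k}\in\arg\min_{\theta\in\Theta}H(L_n^{Y,k}|Q_\theta^{Y,k}).
$$

\begin{example}[Gaussian and Poisson observations]
Record a $N(\beta,1)$ variable in the intervals cut out by $c_1<\dots<c_N$, with $N\ge2m-1$. Suppose that $\sum_{j<2m}\lambda_jq^{(j)}=0$. Summing over $S$ gives $\lambda_0=0$. The partial sums give $\sum_{j\ge1}\lambda_j\He_{j-1}(c_l)=0$ for all $l$, where $\He_j$ are the Hermite polynomials. This polynomial has degree at most $2m-2$, so it is zero and (A2) holds. The same argument, with Charlier polynomials, applies to a Poisson variable of mean $\lambda+\beta$, $\lambda>0$, whose values $\ge N$ are merged.
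\end{example}

\begin{rem}
A restriction on $S$ is needed for lower bounds on all functions of $L_n^{Y,2}$. If the signal laws have no atoms, the $Y_t$ are distinct, and the whole sequence can be recovered by chaining the pairs.
\end{rem}

\subsection{The moment order}
For $\alpha\in\nn^k$ put $|\alpha|=\sum_t\alpha_t$ and
$$
M_\alpha(\theta)=\ee_\theta\prod_{t=0}^{k-1}b_{X_t}^{\alpha_t}=\mu D^{\alpha_0}PD^{\alpha_1}\cdots PD^{\alpha_{k-1}}\one ,
\qquad M_{k,d}=(M_\alpha)_{|\alpha|\le d}.
$$
By Taylor's formula,
\begin{equation}\label{taylor}
Q_\theta^{Y,k}=\sum_{|\alpha|\le d}\varepsilon^{|\alpha|}M_\alpha(\theta)\bigotimes_{t=0}^{k-1}\frac{q^{(\alpha_t)}}{\alpha_t!}+\varepsilon^{d+1}R(\theta,\varepsilon),
\end{equation}
where $R$ is smooth. The map $M_{k,d}$ is rational, so its differential has maximal rank at a generic $\theta$.

\begin{defn}
The {\it moment order} $d(m,k)$ is the least $d$ such that the differential of $M_{k,d}$ is injective at a generic $\theta\in\Theta^0$.
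\end{defn}

It does not depend on the family $(q_\beta)$, and it is nonincreasing in $k$.

\section{Computation of the moment order}

\begin{thm}\label{thm-d} Let $m,k\ge2$.
\begin{itemize}
\item[(a)] $d(m,k)\ge3$, with equality if and only if $k\ge2m-3$.
\item[(b)] For $m\ge3$, $d(m,2)=2m-2$ and $d(m,3)=m$.
\item[(c)] For each fixed $h\ge1$, as $m\to\infty$,
$$
d(m,2h)\sim2\,(h!\,m)^{1/h},\qquad d(m,2h+1)\sim(h!\,m)^{1/h}.
$$
\end{itemize}
\end{thm}

The proof uses coordinates in which the order of a moment and the length of a block play symmetric roles. Part (a) then follows from the computation for pairs.

\subsection{Reduction to words in two matrices}
A {\it system} is a quadruple $(u,A,B,v)$ made of a row vector $u$, two real $r\times r$ matrices $A,B$ and a column vector $v$. Let $W(p,q)$ be the set of words, including the empty one, with at most $p$ letters $A$ and at most $q$ letters $B$. It is empty if $p$ or $q$ is negative, and otherwise
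\begin{equation}\label{count}
|W(p,q)|=\binom{p+q+2}{p+1}-1 .
\end{equation}
A word also denotes the corresponding matrix product.

A variation $(\dot u,\dot A,\dot B,\dot v)$ of a system is {\it null} for $(p,q)$ if $(uwv)^{\cdot}=0$ for all $w\in W(p,q)$. It is {\it trivial} if it comes from a change of basis, that is, if it equals
$$
(-uG,\ GA-AG,\ GB-BG,\ Gv)
$$
for some matrix $G$. Trivial variations are null. Generically $v$ is cyclic for $A$, and then
\begin{equation}\label{cyclic}
Gv=0,\quad GA=AG\quad\Longrightarrow\quad G=0,
\end{equation}
so the trivial variations form a space of dimension $r^2$. Hence the differential of $(uwv)_{w\in W(p,q)}$ has rank at most $r^2+2r$ everywhere.

Call $(p,q)$ {\it rigid} if this rank is attained. Equivalently, all null variations are trivial at some system, and then at a generic one. Rigidity is preserved when $p$ or $q$ increases. Exchanging the two letters shows that
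\begin{equation}\label{dual}
(p,q)\text{ is rigid}\iff(q,p)\text{ is rigid}.
\end{equation}

\begin{lem}\label{lem-words}
For $d\ge2$, we have $d\ge d(m,k)$ if and only if $(d-2,k-1)$ is rigid.
\end{lem}

\begin{proof}
Take a basis of $\rr^m$ made of $\one$ and a basis of $\ker\mu$. In it $\mu=(1,0)$, $\one=(1,0)^T$ and
\begin{equation}\label{blocks}
D=\begin{pmatrix}a&u\\ v&A\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&B\end{pmatrix}.
\end{equation}
The pairs ($\theta$, basis of $\ker\mu$) form a manifold of dimension $m^2+r^2=1+2r+2r^2$. The map from this manifold to $(a,u,A,B,v)$ has a smooth local left inverse. Indeed the $b_i$ are the simple eigenvalues of the first matrix in (\ref{blocks}), and the standard basis consists of its eigenvectors, normalized to have sum $(1,0)^T$. As the dimensions agree, the map is a local diffeomorphism.

The moments of order $1$ equal $a$. Those of order $j\ge2$ are the numbers $\mu DP^{s_1}D\cdots P^{s_{j-1}}D\one$ with $s_i\ge0$ and $\sum s_i\le k-1$. By block multiplication, such a moment equals
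$$
uB^{s_1}AB^{s_2}\cdots AB^{s_{j-1}}v
$$
plus a polynomial in $a$ and the $uwv$, $w\in W(j-3,k-1)$. This relation is triangular. Thus $M_{k,d}$ and $(a,(uwv)_{w\in W(d-2,k-1)})$ are polynomial functions of each other, and their differentials have the same rank. It remains to note that $m^2=1+r^2+2r$.
\end{proof}

\begin{lem}\label{lem-tools}\
\begin{itemize}
\item[(i)] If $|W(p,q)|\ge r$, then generically the columns $wv$, $w\in W(p,q)$, span $\rr^r$, and so do the rows $uw$.
\item[(ii)] Let $\LL,\RR$ be sets of words containing the empty word, with $\LL\RR\subset W(p,q)$. Consider a system at which $(uw)_{w\in\LL}$ and $(w'v)_{w'\in\RR}$ both span $\rr^r$. After subtracting a trivial variation, any null variation satisfies
$$
(uw)^\cdot=0\quad(w\in\LL),\qquad (w'v)^\cdot=0\quad(w'\in\RR).
$$
If moreover $\LL A\RR\subset W(p,q)$, then $\dot A=0$, and likewise for $B$.
\item[(iii)] Let $\NN$ be a set of fewer than $r$ words. If $wBw'\in W(p,q)$ always implies $w\in\NN$ or $w'\in\NN$, then $(p,q)$ is not rigid.
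\end{itemize}
\end{lem}

\begin{proof}
(i) One example suffices. Index a basis $(e_w)$ by $r$ shortest words of $W(p,q)$. This set of words is closed under deletion of the first letter. Put $v=e_\emptyset$, $Ae_w=e_{Aw}$ and $Be_w=e_{Bw}$, undefined vectors being zero. Then $wv=e_w$ for the chosen words. The claim on rows follows by transposition.

(ii) A trivial variation has $(w'v)^\cdot=Gw'v$. Select a basis among the $w'v$, $w'\in\RR$, and choose $G$ to cancel the derivatives of its vectors. The relations $(uww'v)^\cdot=0$ then give $(uw)^\cdot=0$ for all $w\in\LL$, and next $(w'v)^\cdot=0$ for all $w'\in\RR$. Finally $(uwAw'v)^\cdot=uw\dot Aw'v$.

(iii) There are a nonzero column $\xi$ and a nonzero row $\zeta$ with $uw\xi=0$ and $\zeta wv=0$ for all $w\in\NN$. By the product rule the variation $(0,0,\xi\zeta,0)$ is null. At a generic system it is not trivial, by (\ref{cyclic}).
\end{proof}

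\subsection{Proof of Theorem \ref{thm-d}}
{\bf Step 1: pairs, and part (a).} We show that
\begin{equation}\label{p1}
(p,1)\text{ is rigid}\iff p\ge\max(1,2r-2).
\end{equation}
No pair $(0,q)$ is rigid: the variation $(0,\mathrm{Id},0,0)$ is null, and it is not trivial because its trace is not zero. Hence $d(m,k)\ge3$. For $r=1$ the three functions $uv$, $uAv$, $uBv$ have generically independent differentials, which gives (\ref{p1}).

Let $r\ge2$. If $p\le2r-3$, apply Lemma \ref{lem-tools}(iii) with $\NN=W(r-2,0)$. For $p=2r-2$, take $A$ diagonal with distinct entries, $u$ and $v$ without zero coordinates, and $B=A^{r-1}$. Consider a null variation. Subtracting trivial ones, we first make $\dot A$ diagonal (with $G$ off-diagonal), and then $\dot v=0$ (with $G$ diagonal).

Let $\psi$ be the characteristic polynomial of $A$, with its coefficients held fixed. Then $\psi(A)=0$ and $(\psi(A))^\cdot=\psi'(A)\dot A$. The expressions $u\psi(A)A^iv$ for $i\le r-2$ and $u\psi(A)Bv$ involve only words of $W(2r-2,1)$. Differentiating them shows that the row $u\psi'(A)\dot A$ annihilates $v,Av,\dots,A^{r-1}v$. This row is therefore zero, and so $\dot A=0$. Next $\dot uA^iv=0$ for $i<r$ gives $\dot u=0$, and $uA^i\dot BA^jv=0$ for $i,j<r$ gives $\dot B=0$. This proves (\ref{p1}).

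By Lemma \ref{lem-words}, $d(m,2)=2m-2$ for $m\ge3$. By (\ref{dual}), $(1,k-1)$ is rigid exactly when $k-1\ge2r-2$, which is (a).

\medskip
{\bf Step 2: triples.} Let $r\ge2$. Lemma \ref{lem-tools}(iii) with $\NN=W(r-2,0)$ shows that $(r-2,2)$ is not rigid. We must show that $(r-1,2)$ is rigid.

Suppose first that $r\ne3$, and put $s=\lfloor(r-2)/2\rfloor$. Then $2s+1\le r-1$ and $|W(s,1)|=\binom{s+3}2-1\ge r$. Apply Lemma \ref{lem-tools}(i),(ii) with $\LL=\RR=W(s,1)$. At a generic system, every null variation reduces to one with $\dot u,\dot A,\dot v$ all zero. It remains to see that the linear map $\dot B\mapsto((uwv)^\cdot)_{w\in W(r-1,2)}$ is generically injective, and again one system suffices.

In a basis $e_0,\dots,e_{r-1}$ take
$$
Ae_i=e_{i+1}\ \ (e_r=0),\qquad Be_i=e_{r-1-i},\qquad v=e_0,\qquad u=e_{r-1}^T .
$$
Write $\bar i=r-1-i$. The numbers $F_{ij}=uA^i\dot BA^jv$, $0\le i,j<r$, are the entries of $\dot B$. Also $BA^jv=A^{\bar j}v$ and $uA^iB=uA^{\bar i}$. For $i+j\le r-1$, the words $A^iBA^j$ and $A^iB^2A^j$ give
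$$
F_{ij}=0,\qquad F_{i\bar j}+F_{\bar ij}=0 .
$$
The second relation says that $F_{ij}=-F_{\bar i\bar j}$ whenever $i\le j$, hence for all $i,j$. If $i+j>r-1$ then $\bar i+\bar j<r-1$. So $F=0$.

Now let $r=3$. Take $A=\mathrm{diag}(0,1,2)$, $u=(1,1,0)$ and $v=(1,1,1)^T$. Then $uA^2=uA$, and $(v,Av,A^2v)$ is a basis. For generic $B$ the triples $(u,uA,uB)$, $(v,Av,Bv)$ and $(v,Bv,B^2v)$ are bases too. By Lemma \ref{lem-tools}(ii) with $\LL=\RR=W(1,1)$, we may assume that $\dot u=0$, $\dot v=0$ and
$$
u\dot A=uB\dot A=u\dot B=uA\dot B=0,\qquad \dot Av=\dot ABv=\dot Bv=\dot BAv=0 .
$$
Since $uA^2\dot B=uA\dot B=0$, the word $A^2B^2$ gives $uA\dot AB^2v=0$. Thus the row $uA\dot A$ annihilates $v,Bv,B^2v$ and is zero, whence $\dot A=0$. The word $B^2A^2$ now gives $uB\dot BA^2v=0$. In the same way $uB\dot B=0$, whence $\dot B=0$. This completes (b).

\medskip
{\bf Step 3: longer blocks.} Let $s_h$ be the least $s$ with $|W(s,h-1)|\ge r$. By (\ref{count}), $s_h\sim(h!\,m)^{1/h}$, and so $s_{h+1}=o(s_h)$. Apply Lemma \ref{lem-tools}(i),(ii) with $\LL=W(s_h,h-1)$, and with $\RR=\LL$ or $\RR=W(s_{h+1},h)$. We find that
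$$
(2s_h+1,\,2h-1)\quad\text{and}\quad(s_h+s_{h+1}+1,\,2h)
$$
are rigid. These are the upper bounds in (c).

If $wBw'\in W(p,2h)$, one of $w,w'$ lies in $W(p,h-1)$. So $(s_h-1,2h)$ is not rigid, by Lemma \ref{lem-tools}(iii). If $wBw'\in W(p,2h-1)$, either one of $w,w'$ has at most $h-2$ letters $B$, or both have exactly $h-1$. Hence one of them lies in
$$
\NN=W(p,h-2)\cup W(\lfloor p/2\rfloor,h-1).
$$
As $p\to\infty$, $|\NN|\sim(p/2)^h/h!$. For fixed $0<\lambda<2$, $p=\lfloor\lambda s_h\rfloor$ and $m$ large, this is less than $r$, so $(p,2h-1)$ is not rigid. This proves (c). \qed

\section{Minimax rates for weak signals}

\subsection{Two comparison lemmas}
Closeness of the block laws does not directly imply closeness of the laws of $L_n^{Y,k}$, because the blocks overlap. The following lemma supplies this step. Both lemmas are proved in the Appendix.

\begin{lem}\label{lem-LLT}
Let $\eta_j,\eta_j'$ be two sequences of stationary HMMs on $\mm$ with the same finite signal set. Suppose that both converge to one HMM $\eta$ whose transition and signal probabilities are all positive. If $n_j\ge1$ and
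$$
\sqrt{n_j}\,\big|Q^{Y,k}_{\eta_j}-Q^{Y,k}_{\eta'_j}\big|\to0,
$$
then the total variation distance between the laws of $L_{n_j}^{Y,k}$ under $\eta_j$ and $\eta_j'$ tends to $0$.
\end{lem}

\begin{lem}\label{lem-KL}
Assume {\bf (A1)}. Let $(\theta_t)_{0\le t\le t_0}$ be a smooth curve in $\Theta^0$ along which $M_{k,2}$ is constant for every $k$. There is $C$ such that, for all small $\varepsilon$, all $n\ge1$ and all $t\le t_0$,
$$
H\big(Q^{Y,n+1}_{\theta_0}\big|Q^{Y,n+1}_{\theta_t}\big)\le Cn\varepsilon^6t^2 .
$$
\end{lem}

\subsection{The rates}
Write $\rho_j=\min\{1,1/(n\varepsilon^{2j})\}$.

\begin{thm}\label{thm-minimax}
Assume {\bf (A1)} and {\bf (A2)}, let $m,k\ge2$, and put $d=d(m,k)$. For generic $\theta_0\in\Theta^0$ and every sufficiently small closed ball $\Theta$ centered at $\theta_0$, there are $c,C,\varepsilon_0>0$ such that for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,
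\begin{equation}\label{rate-k}
c\rho_d\le\inf_T\sup_{\theta\in\Theta}\ee_\theta|T(L_n^{Y,k})-\theta|^2\le\sup_{\theta\in\Theta}\ee_\theta|\hat\theta^{ME}_{n,k}-\theta|^2\le C\rho_d
\end{equation}
and
\begin{equation}\label{rate-full}
c\rho_3\le\inf_T\sup_{\theta\in\Theta}\ee_\theta|T(Y_{[0,n]})-\theta|^2\le C\rho_3 .
\end{equation}
The infima are over all functions $T$. In particular, the ratio of the two minimax risks is bounded uniformly in $n$ and $\varepsilon\le\varepsilon_0$ if and only if $k\ge2m-3$.
\end{thm}

\begin{proof}
Choose $\theta_0$ at which the differentials of $M_{k,d}$, $M_{k,d-1}$ and $M_{2m-2,3}$ have maximal rank. The constants below do not depend on $n$ or $\varepsilon$.

{\bf Step 1: upper bounds.} On a small ball, $|M_{k,d}(\theta)-M_{k,d}(\theta')|\ge c|\theta-\theta'|$. By Theorem \ref{thm-d}, $d\le d(m,2)\le2m-1$, so the tensors in (\ref{taylor}) are linearly independent by (A2). Hence, for small $\varepsilon$,
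\begin{equation}\label{inverse}
|Q_\theta^{Y,k}-Q_{\theta'}^{Y,k}|\ge(c\varepsilon^d-C\varepsilon^{d+1})|\theta-\theta'|\ge c'\varepsilon^d|\theta-\theta'| .
\end{equation}
Write $L=L_n^{Y,k}$ and $\hat\theta=\hat\theta^{ME}_{n,k}$. Pinsker's inequality, the definition of $\hat\theta$ and the bound $H\le\chi^2$ give
$$
c\,|L-Q^{Y,k}_{\hat\theta}|^2\le H(L|Q^{Y,k}_{\hat\theta})\le H(L|Q^{Y,k}_\theta)\le C|L-Q^{Y,k}_\theta|^2 .
$$
By Doeblin's condition, covariances of block indicators decay geometrically, uniformly on $\Theta$. So $\ee_\theta|L-Q_\theta^{Y,k}|^2\le C/n$. Together with (\ref{inverse}) and the boundedness of $\Theta$, this gives the upper bound in (\ref{rate-k}).

For (\ref{rate-full}), use blocks of length $2m-2$, for which $d=3$. When $n\le4m$, use a constant estimator.

{\bf Step 2: lower bound for $L_n^{Y,k}$.} Recall Le Cam's two-point inequality. If the laws of the data under $\theta$ and $\theta'$ are at total variation distance $\tau$, every estimator has quadratic risk at least $\frac14|\theta-\theta'|^2(1-\tau)$ at one of the two points.

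Near $\theta_0$ the map $M_{k,d-1}$ has constant rank, smaller than $m^2$. By the constant rank theorem it is constant along a smooth curve $(\theta_t)_{0\le t\le t_0}$ in $\Theta$ with $|\theta_t-\theta_0|\ge t/2$. By (\ref{taylor}),
$$
|Q^{Y,k}_{\theta_t}-Q^{Y,k}_{\theta_0}|\le C\varepsilon^dt .
$$
Suppose that the lower bound in (\ref{rate-k}) fails for all $c$ and $\varepsilon_0$. Then along some sequence $(n_j,\varepsilon_j)$ with $\varepsilon_j\to0$, the minimax risk $\mathcal E_j$ is $o(\rho_d)$. Choose $t_j>0$ with $\mathcal E_j=o(t_j^2)$ and $t_j^2=o(\rho_d)$. Then $t_j\to0$ and $\sqrt{n_j}\,\varepsilon_j^dt_j\to0$.

The HMMs given by $(\theta_0,\varepsilon_j)$ and $(\theta_{t_j},\varepsilon_j)$ have the same limit, in which every state has signal law $q_0$. By Lemma \ref{lem-LLT} and the two-point inequality, $\mathcal E_j\ge(1-o(1))t_j^2/16$. This is a contradiction.

{\bf Step 3: lower bound for $Y_{[0,n]}$.} In the coordinates (\ref{blocks}) of $\theta_0$, replace $A$ by $A+t\,\mathrm{Id}$. The local diffeomorphism in Lemma \ref{lem-words} turns this into a smooth curve $\theta_t\in\Theta$ for small $t$. The moments of order $1$ and $2$ are $a$ and $a^2+uB^sv$, $s\ge0$, so they are constant along it. The sum $\sum_ib_i=a+\mathrm{tr}\,A$ increases by $rt$, so $|\theta_t-\theta_0|\ge t/2$. Take $t$ to be a small multiple of $\sqrt{\rho_3}$. Lemma \ref{lem-KL} and Pinsker's inequality give $\tau\le1/2$, and the two-point inequality finishes the proof.
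\end{proof}

\begin{rem}
For $m\ge3$ and $k=2,3$, the curve in Step 2 can be taken to be $B+t\xi\zeta$, with $\xi,\zeta$ as in Lemma \ref{lem-tools}(iii) for $\NN=W(r-2,0)$. (For $k=3$ the terms in $t^2$ vanish as well, since they start with $uA^i\xi=0$.) Only $P$ moves along this curve. So these two lower bounds hold for the estimation of $P$ even when all the signal laws are known.
\end{rem}

\section{A Gaussian example with many hidden states}

In this section $S=\rr$ and $q_\beta=N(\beta,1)$, without discretization. We take $\varepsilon=1$, so $\beta_i=b_i$, and all $m^2$ parameters are unknown.

Let $I_2$ be the covariance of the score $\nabla\log Q_\theta^{Y,2}(Y_0,Y_1)$. It is invertible on $\Theta^0$. Indeed, suppose that $\dot Q^{Y,2}_\theta=0$. The functions $e^{b_iy},ye^{b_iy}$ are linearly independent, so the first marginal gives $\dot\mu=\dot b=0$, and then $\dot P=0$. Let $\Gamma$ be the limiting covariance of $n^{-1/2}\sum_{t=1}^n\nabla\log Q_\theta^{Y,2}(Y_{t-1},Y_t)$, and let $I$ be the limit of $1/n$ times the Fisher information of $Y_{[0,n]}$.

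On a small compact neighborhood of $\theta$, the MEE based on pairs is asymptotically normal with covariance $\Sigma^{ME}=I_2^{-1}\Gamma I_2^{-1}$ \cite{HWW}. The limit $I$ exists, and if it is invertible the MLE is asymptotically normal with covariance $I^{-1}$ \cite{Ler,BRR}. For an affine function $F$ of $\theta$, put
$$
v^{ME}(F)=\nabla F^T\,\Sigma^{ME}\,\nabla F,\qquad v^{ML}(F)=\nabla F^TI^{-1}\nabla F .
$$

\subsection{A lower bound for the variance of the MEE}

\begin{prop}\label{prop-var}
Let $\theta\in\Theta^0$, and let $\omega\in\rr^m\setminus\{0\}$ have sum zero. Put $\phi=\sum_i\omega_iq_{b_i}$ and $\chi=\int\phi^2/q_{b_0}$. Then for all $i,j$,
$$
v^{ME}(p_{ij})\ge\mu_0\,p_{00}\Big(\frac{\omega_i\omega_j}{\mu_i\,\chi}\Big)^2 .
$$
\end{prop}

\begin{proof}
Let $g=\nabla p_{ij}^TI_2^{-1}\nabla\log Q_\theta^{Y,2}$, so that
$$
v^{ME}(p_{ij})=\lim_{n\to\infty}\frac1n\mathrm{Var}\sum_{t=1}^ng(Y_{t-1},Y_t).
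$$
Consider the direction $\dot b=0$, $\dot P=\mathrm{diag}(\mu)^{-1}\omega\omega^T$. It has $\dot P\one=0$ and $\mu\dot P=0$, hence $\dot\mu=0$ and $\dot Q^{Y,2}_\theta=\phi\otimes\phi$. By the definition of $I_2$,
$$
\iint g\,\phi\otimes\phi=\dot p_{ij}=\omega_i\omega_j/\mu_i .
$$
Let $g^\circ$ be the projection of $g$ in $L^2(q_{b_0}\otimes q_{b_0})$ on the functions centered in each variable. The function $\phi/q_{b_0}$ is centered, with squared norm $\chi$. So the last integral is at most $\chi\|g^\circ\|$ in absolute value.

Given the hidden chain, the signals are independent. In the conditional Hoeffding decomposition of $\sum_tg(Y_{t-1},Y_t)$, the component indexed by $\{t-1,t\}$ comes from the $t$-th summand alone. It equals $g^\circ(Y_{t-1},Y_t)$ when $X_{t-1}=X_t=0$. The components are orthogonal, so the variance of the sum is at least $n\mu_0p_{00}\|g^\circ\|^2$.
\end{proof}

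Expanding $q_{b_i}/q_{b_0}$ in Hermite polynomials gives
\begin{equation}\label{chi}
\chi=\sum_{j\ge0}\frac1{j!}\Big(\sum_i\omega_i(b_i-b_0)^j\Big)^2 .
\end{equation}

\begin{rem}
Take $\omega_i=\prod_{l\ne i}(b_i-b_l)^{-1}$ and replace the means by $\varepsilon b_i$. The terms $j<r$ of (\ref{chi}) vanish, so $\chi=O(\varepsilon^{2r})$. Thus $v^{ME}(p_{ij})\ge c\,\varepsilon^{-(4m-4)}$ as $\varepsilon\to0$, for undiscretized Gaussian signals and at every $\theta\in\Theta^0$.
\end{rem}

\subsection{The shuffle chain}
Let $m=2^\ell$ with $\ell\ge1$. Write a state in binary as $i=i_1\dots i_\ell$, and let $\sigma$ rotate its digits:
\begin{equation}\label{sigma}
\sigma(i)=i_2\dots i_\ell\, i_1=2i-(m-1)i_1 .
\end{equation}
Let $\Pi$ be the permutation matrix with $\Pi_{i,\sigma(i)}=1$. Define $\theta_*$ by
$$
P=\frac12\,\Pi+\frac1{2m}\one\one^T,\qquad b_i=\frac i{m-1}.
$$
The invariant law is uniform. Near $\theta_*$, Doeblin's condition holds with $n_0=1$, $\kappa=1/4$ and $\nu_0$ uniform.

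\begin{thm}\label{thm-shuffle}
At $\theta_*$ the matrix $I$ is invertible, and for all $i,j\in\mm$,
$$
v^{ML}(p_{ij})\le Cm^{25},\qquad v^{ML}(b_i)\le Cm^{25},\qquad v^{ME}(p_{ij})\ge\frac{m^{2m-1}}{8e^6},
$$
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
{\bf Step 1: the MEE.} Take $\omega_i=(-1)^{r-i}\binom ri$. Then $\sum_i\omega_ib_i^j$ is the $r$-th difference of $x^j$ on $[0,1]$ with step $1/r$. It vanishes for $j<r$, and it lies between $0$ and $r^{-r}j!/(j-r)!$ otherwise. By (\ref{chi}) and the inequality $2^rr!\le2r^r$,
$$
\chi\le r^{-2r}r!\sum_{s\ge0}\binom{r+s}s\frac1{s!}\le r^{-2r}\,r!\,2^re^2\le2e^2r^{-r}.
$$
Since $\mu_i=1/m$, $p_{00}\ge1/2$ and $|\omega_i|\ge1$, Proposition \ref{prop-var} gives $v^{ME}(p_{ij})\ge m\,r^{2r}/(8e^4)$. Finally $r^r\ge m^r/e$.

\medskip
For the MLE, fix a direction $z=(\dot P,\dot b)$ at $\theta_*$ and put $\|z\|_I^2=z^TIz$. It suffices to prove that
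\begin{equation}\label{goal}
\dot p_{ij}^{\,2}\le Cm^{25}\|z\|_I^2,\qquad \dot b_i^{\,2}\le Cm^{25}\|z\|_I^2 .
\end{equation}
Indeed $I$ is then invertible, and $v^{ML}(F)=\sup_{z\ne0}\dot F^2/\|z\|_I^2$.

{\bf Step 2: derivatives of moments.} Let $\alpha\in\nn^k$, where
\begin{equation}\label{small}
k\le2\ell+2,\qquad|\alpha|\le2\ell+1,\qquad\max_t\alpha_t\le3 .
\end{equation}
For all $\theta$ we have $M_\alpha=\ee_\theta f$, with $f=\prod_t\He_{\alpha_t}(Y_t)$. If $Y\sim N(\beta,1)$ and $|\beta|\le1$, then $\ee\,\He_a(Y)^2\le\sum_s\binom as^2s!$. For $a=0,1,2,3$ this sum equals $1,2,7,34$, so it is at most $4^a$. Thus $\ee_{\theta_*}f^2\le4m^4$.

At $\theta_*$, $P$ has norm $1/2$ on the centered functions of $L^2(\mu)$. The correlation of $f$ with its shift by $s\ge k$ is therefore at most $2^{-(s-k+1)}$. So the sum of $n$ consecutive shifts of $f$ has variance at most $n(2k+1)\ee_{\theta_*} f^2$. Apply the Cram\'er--Rao inequality to this sum and let $n\to\infty$. We obtain
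\begin{equation}\label{CR}
|\dot M_\alpha|\le2m^2\sqrt{4\ell+5}\;\|z\|_I .
\end{equation}

{\bf Step 3: reading the digits.} Define the following functions of $\theta$:
$$
K=2P-\one\mu,\qquad K_1=2DK-KD,\qquad K_0=K-K_1,
$$
and $E_j=K_{j_1}\cdots K_{j_\ell}$ for $j=j_1\dots j_\ell\in\mm$. At $\theta_*$ we have $K=\Pi$, and $2b_i-b_{\sigma(i)}=i_1$ by (\ref{sigma}). Hence $K_x=\mathrm{diag}(1_{\{i_1=x\}})\Pi$ there, and $E_j$ is the projection on the $j$-th coordinate.

Let $U$ be the matrix with rows $m\mu E_i$, and $V$ the matrix with columns $E_j\one$. Both equal the identity at $\theta_*$. For every $\theta$ we have $V\one=K^\ell\one=\one$, so $\dot V\one=0$. Put $J_Z=UZV$ for $Z\in\{\mathrm{Id},D,P\}$.

An entry of $J_Z$ is $m\mu E_iZE_j\one$. Expand each of its $2\ell$ factors $K_x$ in terms of $K,DK,KD$, and each $K$ as $2P-\one\mu$. The result is a linear combination of products of at most $2\ell+1$ moments, each satisfying (\ref{small}). The absolute values of the coefficients sum to at most $m12^{2\ell}$. All moments lie in $[0,1]$ at $\theta_*$. By (\ref{CR}), the entries of $\dot J_Z$ are bounded by
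$$
\gamma=2m^3\,12^{2\ell}(2\ell+1)\sqrt{4\ell+5}\;\|z\|_I .
$$

{\bf Step 4: solving for $z$.} At $\theta_*$,
$$
\dot J_Z-\dot J_{\mathrm{Id}}Z=\dot Z+Z\dot V-\dot VZ ,
$$
and the entries of the left side are bounded by $2\gamma$. Take $Z=D$. The diagonal entries give $|\dot b_i|\le2\gamma$. The others give $|b_i-b_j||\dot V_{ij}|\le2\gamma$, so $|\dot V_{ij}|\le2m\gamma$ for $i\ne j$. As $\dot V\one=0$, all entries of $\dot V$ are bounded by $2m^2\gamma$.

Now take $Z=P$, which is doubly stochastic. We get $|\dot p_{ij}|\le2\gamma+4m^2\gamma\le5m^2\gamma$. Since $12^4<2^{15}$, we have $\gamma^2\le Cm^{21}\|z\|_I^2$, and (\ref{goal}) follows.
\end{proof}

\section{Consequences for the comparison of the MEE with the MLE}

\begin{enumerate}
\item If $I_2$ is replaced by $I$ in (\ref{HWWbound}), the constant must be at least of order $m^{2m-26}$ along powers of $2$, even for $n_0=1$ and $\kappa=1/4$. We have not tried to optimize the exponent $25$ in Theorem \ref{thm-shuffle}.

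\item In the setting of Theorem \ref{thm-minimax}, the loss comes from the reduction and not from the entropy criterion. No other function of $L_n^{Y,k}$ improves the maximal risk of the MEE by more than a constant factor. Pairs attain the rate of the whole sequence only for $m=2$, and triples only for $m\le3$.

\item Theorem \ref{thm-minimax} is local, and its constants depend on $m$, $k$, the ball and the signal family. It makes no claim at exceptional parameters, such as independent hidden states. For $4\le k<2m-3$ we have no closed formula for $d(m,k)$, only the bounds of Section 3, which are asymptotically sharp for fixed $k$.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-LLT}}
By passing to subsequences we may assume that $n=n_j$ is constant or tends to infinity. The first case follows from continuity, so let $n\to\infty$.

{\bf Step 1: free coordinates.} The process $V_t=(X_s,Y_s)_{t\le s\le t+k-2}$ is a finite Markov chain. Its transition matrix $T$ is primitive; let $\nu$ be its invariant law. Label the transition $V_t\to V_{t+1}$ by $(Y_t,\dots,Y_{t+k-1})$. The labels are the edges of the de Bruijn graph on $S^{k-1}$, and $nL_n^{Y,k}$ counts the edges of a walk of length $n$.

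Fix one loop, and a spanning tree of the underlying undirected graph. Let $G$ be the set of the other edges, $g=|G|$, and let $N_n\in\zz^G$ be their counts. At each vertex, the number of exits minus the number of entries is determined by the endpoints of the walk. Removing leaves one at a time, we recover the counts on the tree from $(V_0,V_n,N_n)$. The total $n$ then gives the count of the loop. So it suffices to compare the two laws of $(V_0,V_n,N_n)$.

{\bf Step 2: aperiodicity.} Extend $\xi\in\rr^G$ by zero to all edges, and let $\xi(v,v')$ be its value on the label of a transition. Suppose that
\begin{equation}\label{cob}
\xi(v,v')=\alpha+\psi(v')-\psi(v)\qquad\text{whenever }T(v,v')>0,
\end{equation}
either in $\rr$ or modulo $2\pi$. The states whose hidden coordinates are all $0$ form a copy of the de Bruijn graph. On this copy the loop gives $\alpha=0$, and the tree shows that $\psi$ is constant. Hence $\xi=0$, in $\rr$ or modulo $2\pi$ respectively.

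This has two consequences. First, by the martingale decomposition of an additive functional, $\xi\cdot N_n$ has asymptotic variance zero only if (\ref{cob}) holds in $\rr$. So the asymptotic covariance $\Sigma$ of $N_n/\sqrt n$ is positive definite. Second, put $T_\xi(v,v')=T(v,v')e^{\mathrm i\xi(v,v')}$. By Wielandt's theorem \cite[Theorem 8.4.5]{HJ}, $T_\xi$ has spectral radius less than $1$ unless (\ref{cob}) holds modulo $2\pi$. So this radius is less than $1$ on $[-\pi,\pi]^G\setminus\{0\}$.

{\bf Step 3: a uniform local limit theorem.} Let $a$ be the restriction of $Q^{Y,k}$ to $G$. By Step 2, compactness, and analytic perturbation of the simple eigenvalue $1$, there are $\tau,c>0$ and $\varrho<1$ such that the following holds uniformly for HMMs near $\eta$. For $\xi\in[-\pi,\pi]^G$ with $|\xi|\ge\tau$, we have $T_\xi^n=O(\varrho^n)$. For $|\xi|\le\tau$, we have $T_\xi^n=\lambda_\xi^n\Lambda_\xi+O(\varrho^n)$, where
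$$
\log\lambda_\xi=\mathrm i\,a\cdot\xi-\tfrac12\xi^T\Sigma\xi+O(|\xi|^3),\qquad|\lambda_\xi|\le e^{-c|\xi|^2}.
$$
Here $\Lambda_0(v,v')=\nu(v')$, the matrix $\Lambda_\xi$ is jointly continuous in $\xi$ and the HMM, and $\Sigma$ is continuous in the HMM. By Fourier inversion,
$$
\pp(V_0=v,V_n=v',N_n=x)=\frac{\nu(v)}{(2\pi)^g}\int_{[-\pi,\pi]^G}e^{-\mathrm i\xi\cdot x}\,T_\xi^n(v,v')\,d\xi .
$$
Rescale $\xi$ by $\sqrt n$ and use dominated convergence. Uniformly in $x$,
$$
n^{g/2}\,\pp_{\eta_j}(V_0=v,V_n=v',N_n=x)=\nu_\eta(v)\nu_\eta(v')\,\varphi\Big(\frac{x-na_{\eta_j}}{\sqrt n}\Big)+o(1),
$$
where $\varphi$ is the density of $N(0,\Sigma_\eta)$. The same holds for $\eta_j'$.

{\bf Step 4: total variation.} Since $\sqrt n\,|a_{\eta_j}-a_{\eta_j'}|\to0$ and $\varphi$ is uniformly continuous, the two mass functions differ by $o(n^{-g/2})$ uniformly. For fixed $R\ge1$, the ball $|x-na_{\eta_j}|\le R\sqrt n$ contains $O(n^{g/2})$ lattice points. By Chebyshev's inequality, its complement has probability at most $C/R^2$ under both laws. Let $j\to\infty$ and then $R\to\infty$. \qed

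\subsection{Proof of Lemma \ref{lem-KL}}
Fix a signal sequence $(y_j)$, and let
$$
f_j(\varepsilon,t)=\pp_{\theta_t}\big(Y_j=y_j\,\big|\,Y_{[0,j-1]}=y_{[0,j-1]}\big).
$$
This is a ratio of two block probabilities, both positive at $\varepsilon=0$. By (\ref{taylor}), their Taylor coefficients in $\varepsilon$ up to order $2$ do not depend on $t$. Hence
\begin{equation}\label{vanish}
\partial_\varepsilon^s\partial_tf_j(0,t)=0,\qquad s=0,1,2 .
\end{equation}

We next bound $\partial_\varepsilon^3\partial_tf_j$ uniformly in $j$ and in the sequence. We have $f_j=\sum_i\pi_j(i)q_{\varepsilon b_i}(y_j)$, where the predictor satisfies $\pi_0=\mu$ and $\pi_{j+1}=F_{y_j}(\pi_j,\varepsilon,t)$, with
$$
F_y(\pi,\varepsilon,t)(i')=\frac{\sum_i\pi(i)\,q_{\varepsilon b_i}(y)\,p_{ii'}}{\sum_i\pi(i)\,q_{\varepsilon b_i}(y)} .
$$
These finitely many maps are smooth on a compact set, and $F_y(\pi,0,t)=\pi P$ on the simplex. A positive stochastic matrix strictly contracts the $\ell^1$ norm of row vectors with sum zero. So, for small $\varepsilon$, $\partial_\pi F_y$ has norm at most some $\varrho<1$ on such vectors.

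Any partial derivative $z_j$ of $\pi_j$ in $(\varepsilon,t)$ of positive order has sum zero. It satisfies $z_{j+1}=(\partial_\pi F_{y_j})z_j+h_j$, where $h_j$ is a polynomial with bounded coefficients in the derivatives of lower order. By induction on the order, all derivatives up to order $4$ are bounded uniformly in $j$ and $(y_j)$.

With (\ref{vanish}), this gives $|f_j(\varepsilon,t)-f_j(\varepsilon,0)|\le C\varepsilon^3t$. Also $f_j\ge c>0$ by (A1). So the $\chi^2$-divergence between the two conditional laws of $Y_j$ is at most $C\varepsilon^6t^2$. The bound $H\le\chi^2$ and the chain rule for relative entropy finish the proof. \qed

\end{document}
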